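# How Many Regressions Does a Complier Distribution Need? A Cube Root Law for De-biased Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased machine learning (DML) estimates the counterfactual outcome distributions of compliers from one learned Riesz representer and separate black-box regressions at each evaluation point. We ask how many regressions are needed for efficient estimation uniformly over the real line. Let $a$ be the $L_2$ error of the representer and let $s=na^2$. Up to logarithms, the answer is $\min(s,\sqrt n)$ if the regression targets are threshold indicators, as in current practice. It is $\min(s^{2/3},\sqrt n)$ for the best targets fixed in advance. It is $s^{1/3}$ for random targets, and no adaptive choice does better. When $a=n^{-1/4}$, the three counts are $n^{1/2}$, $n^{1/3}$, and $n^{1/6}$. We assume that the black box attains its rate on every bounded target. The lower bounds hold even if it makes no error.

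## 1 Introduction

A counterfactual outcome distribution is a continuum of causal parameters, one for each threshold $y$. Singh and Sun [20] estimate these distributions for the compliers of an instrument $Z$. Their moment function has two nuisance parameters, which behave differently as $y$ varies. The Riesz representer, which they identify with Abadie's $\kappa$-weight [1], is learned once. The regression is learned again at every $y$.

For example, their 401(k) analysis uses 91 thresholds, so its moment function contains 183 regressions. The confidence band covers those 91 points. To fill the gaps by monotonicity without affecting the limit distribution, the number of thresholds must grow faster than $\sqrt n$. Each regression may mean training a neural network.

This paper asks how many of these regressions are necessary. Their role in de-biasing is to repair the error of a single weight, so the answer should depend on the accuracy of that weight. We measure it by the effective dimension $s=na^2$. For a sparse Lasso representer, $s$ is roughly the number of active terms times the logarithm of the dictionary size.

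We make three contributions. First, we give an estimator that is efficient uniformly in $y$ using about $s^{1/3}$ regressions, whose targets are random functions of the treatment and outcome. Second, we prove that no procedure can use substantially fewer. Third, we find the corresponding counts for threshold targets and for arbitrary nonrandom targets. Both are polynomially larger.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem and state the main theorem. Section 5 gives the algorithm, Section 6 its guarantees, and Section 7 the lower bounds. Section 8 concludes. Proofs are in the appendix.

## 2 Related Work

Uniform inference on counterfactual distributions is developed in [6], and with machine learning and instruments in [4]. These works estimate a continuum of regressions. In [20], the regressions are placed on a grid and the weight is learned directly, following [7]. Localized DML [13] is closest in aim: it avoids the continuum for a given quantile by fitting regressions only at a preliminary estimate of that quantile. Its targets are thresholds, so our threshold lower bound applies to using it for a whole distribution. Another approach assumes a learner for the entire conditional law [16], which is a stronger primitive than scalar regression.

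We work in the structure-agnostic framework of [3, 12]. Those papers show that the product of nuisance errors is the optimal remainder when estimates of the relevant nuisances are supplied. Here the analyst has a budget and must decide which nuisances to request. The mixtures in our lower bounds descend from [19].

Several ingredients come from other fields. Regressing random projections of a label vector and then decoding is due to [11], and rests on the geometry discovered by Kashin [14]. Dyadic sketches of distribution functions are standard for data streams [8], and the limits of deterministic sketches are studied in [18]. Recovery in $\ell_2$ followed by a random correction in $\ell_\infty$ appears in [10, 17]. Gaussian lower bounds for adaptive measurements appear in [2, 10].

With $m$ measurements, that two-step recovery has error about $1/m$, which would lead to $s^{1/2}$ regressions. We reach bias $a\,m^{-3/2}$ by also using random regressions as a dictionary for the Riesz representer. This step combines the randomized range finder of [9] with the idea of updating weights by fitted regressions, as in [5].

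## 3 Problem Setting and Definitions

We observe $n$ i.i.d. copies of $W=(Y,D,Z,X)$, with real outcome $Y$, binary treatment $D$, and binary instrument $Z$. The law may change with $n$. Fix $\bar c\in(0,0.1]$.

**Assumption 1** (Identification). The potential variables $(Y^{(0)},Y^{(1)},D^{(0)},D^{(1)})$ are independent of $Z$ given $X$, with $D=D^{(Z)}$, $Y=Y^{(D)}$, and $D^{(1)}\ge D^{(0)}$. Moreover,
$$\pi_0(X):=\mathbb P(Z=1|X)\in[\bar c,1-\bar c],\qquad \omega:=\mathbb P(D^{(1)}>D^{(0)})\ge\bar c .$$

The parameter is $\theta_0^y=(\beta_0^y,\delta_0^y)'$, the distribution functions of $Y^{(0)}$ and $Y^{(1)}$ among compliers. As in [20], put
$$V^y=\big((D-1)1_{Y\le y},\;D1_{Y\le y},\;D\big)',\qquad \gamma_0^y=\mathbb E[V^y|Z,X],\qquad \alpha_0=\frac Z{\pi_0(X)}-\frac{1-Z}{1-\pi_0(X)},$$
$$\eta^y(W,\gamma,\alpha)=\gamma(1,X)-\gamma(0,X)+\alpha(Z,X)\{V^y-\gamma(Z,X)\}.$$
The Riesz identity states that $\mathbb E[h(1,X)-h(0,X)]=\mathbb E[\alpha_0h]$ for square integrable $h$. With $\eta_0^y=\eta^y(W,\gamma_0^y,\alpha_0)$, Assumption 1 gives $\mathbb E\eta_0^y=\omega(\beta_0^y,\delta_0^y,1)'$. The efficient influence function is
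$$\psi_0^y=\omega^{-1}A(\theta_0^y)\eta_0^y,\qquad A(\theta)=[\,I_2\;\;-\theta\,].$$

We write $|\cdot|_q$ for vector norms, $\|h\|=(\mathbb E|h|_2^2)^{1/2}$, and $\mathbb P_n$ for the sample average. When $h$ is estimated, $\mathbb E h$ and $\|h\|$ integrate over a fresh observation only. Constants $c,C$ do not depend on $n$ or on the law.

**Assumption 2** (Grid). The analyst is given $-\infty=y_0<\dots<y_d=\infty$, where $d=2^{L-1}\in[n^{3/4},2n^{3/4}]$ and $\mathbb P(y_{k-1}<Y\le y_k)\le 2/d$ for all $k$.

Thus $L\asymp\log n$. For continuous $Y$, the quantiles of a pilot sample with size of order $n$ qualify with probability approaching one. This grid costs no regressions.

## 4 Learning Problem

### 4.1 Black-Box Regression

Let $a=n^{-d_\alpha}$ and $\varepsilon=n^{-d_\gamma}$, where $d_\alpha,d_\gamma\in(0,\frac12)$ and $d_\alpha+d_\gamma>\frac12$. This is the product condition of [20]. A *target* is a measurable function $g(D,Y)$ with values in $[-1,1]$.

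**Assumption 3** (Black box).

1. The analyst first receives $\hat\alpha$ with $|\hat\alpha|\le1/\bar c$ and $\|\hat\alpha-\alpha_0\|\le a$.
2. For each submitted target $g$, the analyst receives a function $\hat\gamma(z,x)\in[-1,1]$ with $\|\hat\gamma-\mathbb E[g|Z,X]\|\le\varepsilon$.
3. Each output depends only on the law, the targets submitted so far, and training randomness that is independent of the sample and of the analyst's random draws.

For the upper bounds, it is enough that these error bounds hold jointly with probability approaching one. Training data can come from a fixed number of rotating folds, which changes our counts by a constant factor.

Part 2 asks for the same rate on all targets. This is natural if the conditional law of $(D,Y)$ has the form $\sum_k b_k(z,x)\nu_k$ with few dictionary elements $b_k$, since every regression is then sparse with the same support. It is also natural if that law is Hölder in $x$ in total variation. It is restrictive if $Y$ is nearly a deterministic function of a continuous covariate.

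A *procedure with budget $M$* sees the grid, $\hat\alpha$, and the sample. It submits at most $M$ targets and returns $y\mapsto\hat\theta^y$. We distinguish three classes.

* **Threshold:** every target is a component of some $V^y$. The thresholds may be random and adaptive.
* **Fixed:** the targets are arbitrary, but are determined by $n$, the grid, and the constants in the assumptions.
* **General:** the targets may depend on the sample, on earlier replies, and on random draws.

A sequence of procedures is *efficient* if, for all sequences of laws and black boxes satisfying Assumptions 1–3,
$$\sup_{y\in\mathbb R}\big|\hat\theta^y-\theta_0^y-\mathbb P_n\psi_0^y\big|_\infty=o_p(n^{-1/2}).$$

### 4.2 Number of Regressions

**Theorem 1** (Cube root law). Let $s=na^2$ and define $M^*$ as follows.

| Class | $M^*$ | $M^*$ when $a=n^{-1/4}$ |
|---|---|---|
| Threshold | $\min(s,\sqrt n)$ | $n^{1/2}$ |
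| Fixed | $\min(s^{2/3},\sqrt n)$ | $n^{1/3}$ |
| General | $s^{1/3}$ | $n^{1/6}$ |

If $M\ge M^*\log^4n$, the class contains an efficient procedure. If $M\le M^*/\log n$, no procedure in the class guarantees even $\sup_y|\hat\theta^y-\theta_0^y|_\infty=O_p(n^{-1/2})$.

The last column corresponds, up to logarithms, to the dense regime of [20].

## 5 Algorithm

Arrange the $d$ grid cells as the leaves of a binary tree with $L$ levels. Each node $I$ is an interval. Define the vector $e(D,Y)$ with coordinates
$$e_{t,I}=L^{-1}1\{D=t,\;Y\in I\},\qquad t\in\{0,1\}.$$
It lies in the probability simplex $\Delta\subset\mathbb R^N$, where $N\le4d$. Let $p_0(Z,X)=\mathbb E[e|Z,X]\in\Delta$.

For a grid point $y$, the half line $(-\infty,y]$ is a disjoint union of at most $L$ nodes. Hence
$$V^y=U_y\,e,\qquad \gamma_0^y=U_y\,p_0,$$
for a known $3\times N$ matrix $U_y$ whose rows have $\ell_1$ norm at most $L^2$. Its third row does not depend on $y$.

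**Algorithm 1** (Sketched nuisance parameters). Fix $m$ and split the sample into halves $I_1,I_2$.

1. *Sketch.* Draw independent $m\times N$ matrices $S_1,S_2,S_3$ with i.i.d. symmetric entries $\pm m^{-1/2}$. For $k=1,2,3$ in order, submit the $m$ components of $\sqrt m\,S_ke$. Let $R_k(z,x)$ be the vector of replies divided by $\sqrt m$.

2. *Decode.* Let $\hat p(z,x)$ be the minimum norm minimizer of $|S_1p-R_1(z,x)|_2$ over $p\in\Delta$.

3. *Balance.* Form the dictionary $h=R_2-S_2\hat p$. Over observations outside $I_\ell$, let $\hat G$ be the average of $hh'$ and let $\hat b$ be the average of $h(1,X)-h(0,X)-\hat\alpha h$. Set
$$\hat\rho=(\hat G+m^{-2}I)^{-1}\hat b,\qquad \tilde\alpha_{-\ell}=\hat\alpha+h'\hat\rho .$$

4. *Correct.* Set $\tilde p=\hat p+S_3'(R_3-S_3\hat p)$ and $\tilde\gamma^y=U_y\tilde p$.

**Algorithm 2** (DML). At each grid point compute
$$\bar\eta^y=\frac1n\sum_{\ell=1}^2\sum_{i\in I_\ell}\eta^y(W_i,\tilde\gamma^y,\tilde\alpha_{-\ell}),\qquad \hat\theta^y=(\bar\eta_1^y,\bar\eta_2^y)'/\bar\eta_3 .$$
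For $y\in[y_k,y_{k+1})$, set $\hat\theta^y=\hat\theta^{y_k}$.

The procedure uses $3m$ regressions, and no target depends on a reply. Each of steps 2–4 gains a factor of about $m^{-1/2}$:

* Decoding leaves a residual $v=p_0-\hat p$ of Euclidean size $m^{-1/2}$.
* Balancing makes the error in the weight nearly orthogonal to the leading principal components of $v$. The bias vector $\mathbb E[(\tilde\alpha-\alpha_0)v]$ then has Euclidean size $a/m$.
* Correcting replaces this vector by one whose largest coordinate has size $a\,m^{-3/2}$.

## 6 Consistency and Asymptotic Normality

### 6.1 Stage 1

We bound the DML bias directly, without passing through a product of two norms.

**Theorem 2** (Bias). Suppose Assumptions 1–3 hold, $L\le m\le s$, and $m^3=o(n)$. For either fold,
$$\|\tilde\alpha-\alpha_0\|=O_p(a),\qquad \max_y\|\tilde\gamma^y-\gamma_0^y\|=O_p\big(L^2\varepsilon+L^{5/2}m^{-1/2}\big),$$
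$$\max_y\big|\mathbb E[(\tilde\alpha-\alpha_0)(\tilde\gamma^y-\gamma_0^y)]\big|_\infty=O_p\left(L^2a\varepsilon+\frac{L^{5/2}}{\sqrt{nm}}+\frac{L^3a}{m^{3/2}}\right),$$
where the maxima run over the grid.

### 6.2 Stage 2

**Theorem 3** (Efficiency). Algorithms 1 and 2 with $m=\lceil s^{1/3}L^3\rceil$ are efficient.

### 6.3 Simultaneous Confidence Band

Inference requires no further regressions. Let $\hat\eta_i^y$ be the summands in Algorithm 2, and put $\hat\psi_i^y=A(\hat\theta^y)\hat\eta_i^y/\bar\eta_3$. Draw independent standard normal $\xi_i$. Let $\hat c$ be the conditional $(1-\tau)$-quantile of $\max_y|n^{-1/2}\sum_i\xi_i\hat\psi_i^y|_\infty$.

**Corollary 1.** In Theorem 3, suppose the law is fixed and some $\psi_0^y$ has nonzero variance. Then, for $\tau\in(0,1)$,
$$\mathbb P\big(|\hat\theta^y-\theta_0^y|_\infty\le\hat c/\sqrt n\ \text{ for all }y\in\mathbb R\big)\to1-\tau .$$

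## 7 Lower Bounds

**Theorem 4.** Let $n$ be large and $1\le M\le n$. For every procedure with budget $M$, there is an instance of Assumptions 1–3, with $D=Z$ and exact replies, in which $\sup_y|\hat\delta^y-\delta_0^y|\ge c\,r_M$ with probability at least $1/4$. Here
$$r_M=\begin{cases}\min(aM^{-1/2},\,M^{-1})&\text{for threshold procedures,}\\ \min(aM^{-3/4},\,M^{-1})&\text{for fixed procedures,}\\ aM^{-3/2}/\log n&\text{for general procedures.}\end{cases}$$
If conditional outcome densities are required to be at most 2, the general bound still holds, and the fixed bound holds with $r_M=a/M$.

Randomization therefore helps even with bounded conditional densities: fixed targets then need at least order $s^{1/2}$ regressions. Since $D=Z$ in these instances, the lower bounds also apply under selection on observables.

## 8 Conclusion

The number of black-box regressions needed to de-bias the complier outcome distributions is, up to logarithms, the cube root of the effective dimension of the Riesz representer. Attaining it requires both leaving the class of threshold targets and giving up targets fixed in advance.

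The result counts calls to a scalar regression learner with targets $g(D,Y)$. It does not bound the running time of learners that share work across targets. We have not optimized the logarithmic factors, and we make no claim of savings at moderate sample sizes.

## References

[1] A. Abadie. Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics*, 2003.

[2] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

[3] S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[4] A. Belloni, V. Chernozhukov, I. Fernández-Val, and C. Hansen. Program evaluation and causal inference with high-dimensional data. *Econometrica*, 2017.

[5] D. Benkeser, M. Carone, M. van der Laan, and P. Gilbert. Doubly robust nonparametric inference on the average treatment effect. *Biometrika*, 2017.

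[6] V. Chernozhukov, I. Fernández-Val, and B. Melly. Inference on counterfactual distributions. *Econometrica*, 2013.

[7] V. Chernozhukov, W. Newey, and R. Singh. Automatic debiased machine learning of causal and structural effects. *Econometrica*, 2022.

[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

[9] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[10] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity*, 1992.

[11] D. Hsu, S. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.

[12] J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

[13] N. Kallus, X. Mao, and M. Uehara. Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. *JMLR*, 2024.

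[14] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 1977.

[15] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[16] A. Luedtke and K. Fukumizu. DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.

[17] P. Mathé. Random approximation of Sobolev embeddings. *Journal of Complexity*, 1991.

[18] J. Nelson, H. Nguyen, and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 2014.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[20] R. Singh and L. Sun. De-biased machine learning in instrumental variable models for treatment effects. arXiv:1909.05244.

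[21] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Appendix

### A.1 Lemmas

**Proposition 1** (Matrix deviation [15]). Let $S$ be $m\times N$ with i.i.d. symmetric entries $\pm m^{-1/2}$, and let $\xi\sim\mathcal N(0,I_N)$. For every bounded $T\subset\mathbb R^N$,
$$\mathbb E_S\sup_{t\in T}\big||St|_2-|t|_2\big|\le Cm^{-1/2}\,\mathbb E_\xi\sup_{t\in T}|\xi't| .$$

**Proposition 2** (Balance). Under the conditions of Theorem 2,
$$\|\tilde\alpha-\alpha_0\|=O_p(a),\qquad \sup|\tilde\alpha|=O_p(1+am),\qquad |\mathbb E[(\tilde\alpha-\alpha_0)h]|_2=O_p(n^{-1/2}+a/m).$$

*Proof.* Condition on $h$ and $\hat\alpha$, which are independent of the sample. Note that $|h|_2\le2$. Put $G=\mathbb E hh'$ and $H=G+m^{-2}I$. By the Riesz identity, $\hat b$ has mean $b=\mathbb E[(\alpha_0-\hat\alpha)h]$.

The vector $k=H^{-1/2}h$ satisfies $\mathbb E kk'\preceq I$, $\mathbb E|k|_2^2\le m$, and $|k|_2^2\le4m^2$. Cauchy–Schwarz gives $|H^{-1/2}b|_2\le a$. Computing second moments, and using overlap for the terms $h(z,X)$, we obtain
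$$|\hat b-b|_2=O_p(n^{-1/2}),\qquad |H^{-1/2}(\hat b-b)|_2=O_p(\sqrt{m/n}),$$
$$|(\hat G-G)H^{-1/2}|_F=O_p(\sqrt{m/n}),\qquad |H^{-1/2}(\hat G-G)H^{-1/2}|_F=O_p(\sqrt{m^3/n})=o_p(1),$$
where $|\cdot|_F$ is the Frobenius norm.

By the last bound, with probability approaching one,
$$|H^{1/2}\hat\rho|_2\le2|H^{-1/2}\hat b|_2=O_p(a+\sqrt{m/n})=O_p(a),$$
since $m\le s$. Thus $\|h'\hat\rho\|=O_p(a)$ and $|\hat\rho|_2=O_p(am)$, which proves the first two claims. Finally,
$$\mathbb E[(\alpha_0-\tilde\alpha)h]=b-G\hat\rho=(b-\hat b)+(\hat G-G)\hat\rho+m^{-2}\hat\rho .$$
The three terms are $O_p(n^{-1/2})$, $O_p(a\sqrt{m/n})$, and $O_p(a/m)$. Eventually $\sqrt{m/n}\le1/m$. ∎

**Proposition 3** (Linearization). Suppose the nuisance estimates used on each fold of Algorithm 2 are independent of that fold. Suppose that for some $c>0$, with probability approaching one,
$$\|\tilde\alpha-\alpha_0\|+\max_y\|\tilde\gamma^y-\gamma_0^y\|\le n^{-c},\qquad |\tilde\alpha|\le n^{1/3},\qquad \max_y|\tilde\gamma^y|_\infty\le CL^2 .$$
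If $\max_y|\mathbb E[(\tilde\alpha-\alpha_0)(\tilde\gamma^y-\gamma_0^y)]|_\infty=o_p(n^{-1/2})$, then Algorithm 2 is efficient.

*Proof.* With $f=\tilde\gamma^y-\gamma_0^y$,
$$\hat\eta^y-\eta_0^y=f(1,X)-f(0,X)-\alpha_0f+(\tilde\alpha-\alpha_0)(V^y-\tilde\gamma^y).$$
This difference has mean $-\mathbb E[(\tilde\alpha-\alpha_0)f]$. Its $L_2$ norm is at most $CL^2n^{-c}$ and its supremum is at most $CL^2n^{1/3}$. Apply Bernstein's inequality conditionally on each fold, with a union bound over the grid. The centered averages are uniformly $O_p(L^{5/2}n^{-1/2-c}+L^3n^{-2/3})$. Hence
$$\max_y|\bar\eta^y-\mathbb P_n\eta_0^y|_\infty=o_p(n^{-1/2}).\tag{1}$$

Let $B_k=(y_k,y_{k+1}]$. For $y\in[y_k,y_{k+1})$,
$$|\eta_0^y-\eta_0^{y_k}|_\infty\le C\Big(1_{Y\in B_k}+\sum_z\mathbb P(Y\in B_k|Z=z,X)\Big).$$
The right side is bounded and has mean $O(1/d)$. By Bernstein's inequality, its sample averages are $O_p(1/d+L/n)=o_p(n^{-1/2})$, uniformly in $k$. So (1) extends to all real $y$, with $\bar\eta^y$ extended as a step function.

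The same envelope and Hoeffding's inequality give $\sup_y|\mathbb P_n\eta_0^y-\mathbb E\eta_0^y|_\infty=O_p(\sqrt{L/n})$. Now use
$$\hat\theta^y-\theta_0^y=A(\theta_0^y)\bar\eta^y/\bar\eta_3,\qquad A(\theta_0^y)\mathbb E\eta_0^y=0,\qquad \bar\eta_3=\omega+O_p(n^{-1/2}).\qquad∎$$

### A.2 Stage 1 and Stage 2

*Proof of Theorem 2.* Write $R_k=S_kp_0+\zeta_k$. Assumption 3 gives $\|\zeta_k\|\le\varepsilon$.

*Decoding.* Let $v=p_0-\hat p$. Since $p_0$ is feasible in step 2, we have $|S_1v|_2\le2|\zeta_1|_2$ pointwise. Also $|v|_1\le2$. Proposition 1, applied to the $\ell_1$ ball of radius 2, gives $|v|_2\le2|\zeta_1|_2+O_p(\sqrt{L/m})$ simultaneously for all $(z,x)$. Therefore
$$\|v\|=O_p(\varepsilon+\sqrt{L/m}).\tag{2}$$

*Balancing.* Consider the ellipsoid $T=\{\mathbb E[fv]:\|f\|\le1\}\subset\mathbb R^N$, where $f$ ranges over scalar functions of $(Z,X)$. It is independent of $S_2$, and
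$$\mathbb E_\xi\sup_{t\in T}|\xi't|=\mathbb E_\xi\|\xi'v\|\le\|v\| .$$
The vector $r=\mathbb E[(\tilde\alpha-\alpha_0)v]$ lies in $\|\tilde\alpha-\alpha_0\|\,T$. Proposition 1 is uniform over $T$, so it applies although $r$ depends on $S_2$:
$$|r|_2\le|S_2r|_2+\|\tilde\alpha-\alpha_0\|\cdot O_p(\|v\|/\sqrt m).$$
Since $h=S_2v+\zeta_2$, we have $S_2r=\mathbb E[(\tilde\alpha-\alpha_0)(h-\zeta_2)]$. Proposition 2, Cauchy–Schwarz, and (2) yield
$$|r|_2=O_p\big(n^{-1/2}+a\varepsilon+a\sqrt L/m\big).\tag{3}$$

*Correcting.* Step 4 gives $\tilde p-p_0=(S_3'S_3-I)v+S_3'\zeta_3$. Hence
$$\mathbb E[(\tilde\alpha-\alpha_0)(\tilde p-p_0)]=(S_3'S_3-I)r+S_3'\,\mathbb E[(\tilde\alpha-\alpha_0)\zeta_3].$$
The columns of $S_3$ are unit vectors, so the last term is $O_p(a\varepsilon)$ in $\ell_\infty$.

By Assumption 3.3, $r$ is independent of $S_3$. Let $\sigma_{ji}$ be the signs of the entries of $S_3$. Coordinate $i$ of the first term is
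$$\frac1m\sum_{j=1}^m\sum_{k\ne i}\sigma_{ji}\sigma_{jk}r_k .$$
This is a sum of independent signs whose squared coefficients total at most $|r|_2^2/m$. By Hoeffding's inequality, the maximum over the $N$ coordinates is $O_p(|r|_2\sqrt{L/m})$. Substituting (3) and multiplying by the row bound $L^2$ for $U_y$ proves the bias bound.

Finally, each coordinate of $\tilde p-p_0$ has $L_2$ norm at most $\|v\|+\|S_3v\|+\varepsilon$, and $\mathbb E_{S_3}\|S_3v\|^2=\|v\|^2$. Together with (2), this gives the rate for $\tilde\gamma^y$. The rate for $\tilde\alpha$ is in Proposition 2. ∎

*Proof of Theorem 3.* Since $s=n^{1-2d_\alpha}$, eventually $L\le m\le s$, and $m^3=O(sL^9)=o(n)$. The first two bias terms in Theorem 2 are polynomially smaller than $n^{-1/2}$. The third is at most $L^{-3/2}n^{-1/2}$.

Both nuisance errors are polynomially small. Proposition 2 gives $\sup|\tilde\alpha|=o_p(n^{1/3})$. Also $|\tilde p|_\infty\le3$, because $|R_3-S_3\hat p|_2\le2$. Proposition 3 applies. ∎

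### A.3 Simultaneous Confidence Band

*Proof of Corollary 1.* Each component of $\psi_0^y$ is a finite sum of bounded families that are monotone in $y$, each multiplied by a fixed bounded function. The class therefore has polynomial bracketing numbers and is Donsker.

By the conditional multiplier central limit theorem [21, Theorem 2.9.6], its empirical process and its Gaussian multiplier process have the same tight Gaussian limit. The limit is centered and nonzero, so its supremum norm has a continuous distribution. Restriction to the grid is negligible by asymptotic equicontinuity.

It remains to replace $\psi_0$ by $\hat\psi$. The bounds in the proof of Proposition 3 and Bernstein's inequality give
$$\max_y\mathbb P_n|\hat\eta^y-\eta_0^y|_2^2=O_p(L^4n^{-2c}+L^5n^{-1/3}).$$
Also $\hat\theta^y-\theta_0^y$ and $\bar\eta_3-\omega$ are uniformly $O_p(\sqrt{L/n})$. Thus $\max_y\mathbb P_n|\hat\psi^y-\psi_0^y|_2^2=o_p(1/L)$. By the Gaussian maximal inequality, the two multiplier processes differ by $o_p(1)$ over the grid. Theorem 3 completes the proof. ∎

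### A.4 Threshold and Fixed Procedures

**Proposition 4.** The threshold and fixed classes each contain an efficient procedure with budget $O(M^*L^3)$.

*Proof.* Let $m$ be a power of two in $[M^*L^3,2M^*L^3]$. Eventually $m\le d$. Call $y_{jd/m}$, $0\le j\le m$, the coarse points, and submit the components of $V^y$ at each of them. Take $\tilde\alpha=\hat\alpha$. We verify the conditions of Proposition 3.

*Threshold.* Let $\tilde\gamma^y$ be the reply at the last coarse point $\underline y\le y$. Each component $f$ of $\gamma_0^y-\gamma_0^{\underline y}$ satisfies $|f|\le1$ and $\mathbb E|f|\le2/m$. The regression error is therefore $O(\varepsilon+m^{-1/2})$, and the bias is at most
$$a\varepsilon+C\min(am^{-1/2},m^{-1})=o(n^{-1/2}).$$

*Fixed.* If $s^{2/3}>\sqrt n$, the preceding procedure suffices. Otherwise, fix an $m\times N$ matrix $S$ with entries $\pm m^{-1/2}$ such that the off-diagonal entries of $S'S$ are at most $\mu=C\sqrt{L/m}$ in absolute value. One exists by Hoeffding's inequality and a union bound.

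Also submit $\sqrt m\,Se$, with scaled replies $R=Sp_0+\zeta$, and put $\check p_i=((S'R)_i-\mu)_+\in[0,1]$. Since $|p_0|_1=1$, we have $|(S'Sp_0)_i-p_{0i}|\le\mu$. Hence
$$|\check p_i-p_{0i}|\le\min(p_{0i},2\mu)+|\zeta|_2 .$$
For a node inside a coarse cell, $\mathbb E p_{0i}\le2/(mL)$, so
$$\|\check p_i-p_{0i}\|\le\sqrt{2\mu\,\mathbb E p_{0i}}+\varepsilon\le Cm^{-3/4}+\varepsilon .$$

The interval $(\underline y,y]$ is a disjoint union of at most $L$ such nodes. Estimate their contributions to $\gamma_0^y$ by $\pm L\check p_i$, and add these to the reply at $\underline y$. The regression error is $O(L^2(\varepsilon+m^{-3/4}))$. By Cauchy–Schwarz, the bias is $O(L^2a\varepsilon+L^{-1/4}n^{-1/2})=o(n^{-1/2})$. ∎

### A.5 Lower Bounds

In all constructions, $D^{(z)}=z$, $\mathbb P(Z=1)=1/2$, and $\hat\alpha(z,x)=4z-2$. The outcome $Y^{(0)}$ is uniform on $[0,1]$ and independent of everything else. The outcome $Y^{(1)}$ is drawn given $X$, independently of $Z$. Replies are exact, and the finite grid points are $y_k=k/d$. The covariate takes finitely many values, which may be coded as real numbers.

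For a partition of $[0,1]$ into $K$ equal windows, let $\chi_k$ equal $1$ on the left half of window $k$, $-1$ on its right half, and $0$ elsewhere.

#### A.5.1 Threshold and Fixed Procedures

Let $T$ be a type with finitely many values, and let $q_t$ be densities on $[0,1]$ with $\mathbb E q_T\equiv1$. Under the *null law*, $X=(T,j,\iota)$, where $j$ is uniform on $\{1,\dots,8n^2\}$ and $\iota$ is a uniform sign. The variables $T,j,\iota,Z$ are independent, and $Y^{(1)}|X$ has density $q_T$.

**Proposition 5.** Fix a type $t$ with probability $f$, and a function $\varphi$ with $|\varphi|\le q_t$ and $\int\varphi=0$. Put $\Phi(y)=\int_0^y\varphi$. Suppose that under the null law, with probability at least $3/4$, every submitted target satisfies $\int g(1,y)\varphi(y)\,dy=0$. Then in some instance of Assumptions 1–3, with probability at least $1/4$,
$$\sup_y|\hat\delta^y-\delta_0^y|\ge\tfrac14\min(f,a\sqrt f)\,\sup|\Phi| .$$

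*Proof.* Draw independent uniform signs $\sigma_j$, and let $b=\pm\frac12\min(1,a/\sqrt f)$. Alter the null law on type $t$ in two ways. Give $Y^{(1)}|X$ the density $q_t+\iota\sigma_j\varphi$. Given $Z=0$ and $j$, give $\iota$ the probability $(1+b\iota\sigma_j)/2$.

On this type, $\pi_0=1/(2+b\iota\sigma_j)\in[2/5,2/3]$ and $|\hat\alpha-\alpha_0|\le2|b|$. Elsewhere $\hat\alpha=\alpha_0$. Thus $\|\hat\alpha-\alpha_0\|\le2|b|\sqrt f\le a$. The observed outcome is uniform, so all the assumptions hold. For every $\sigma$,
$$\delta_0^y=y+\tfrac12fb\,\Phi(y),\qquad y\in[0,1].$$

The sampled indices $j$ are distinct with probability at least $7/8$. On that event, averaging over $\sigma$ returns the null law of the sample, because each likelihood factor is affine in a different sign. Couple the samples accordingly, and use the same internal randomness for the procedure. If all targets of the null run are orthogonal to $\varphi$, then by induction the two runs have the same replies and the same output.

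The two signs of $b$ give distribution functions at distance $f|b|\sup|\Phi|$. For at least one sign, the null run both satisfies the orthogonality condition and errs by at least half this distance with probability at least $3/8$. Subtract $1/8$ for the coupling, and fix a $\sigma$ that attains the average. ∎

*Proof of Theorem 4, threshold case.* Take $K=4M$, let $T$ be uniform on the windows, and put $q_t=K|\chi_t|$. A threshold target is orthogonal to $\chi_t$ unless its threshold is interior to window $t$. Under the null law, some window $t$ is therefore hit with probability at most $1/4$. Apply Proposition 5 with $\varphi=K\chi_t$, $f=1/K$, and $\sup|\Phi|=1/2$. ∎

*Proof of Theorem 4, fixed case.* Take $K=2M$. Consider the vectors $v\in\mathbb R^K$ for which $\sum_kv_k\chi_k$ is orthogonal to all $M$ functions $g(1,\cdot)$. They form a subspace of dimension at least $K/2$, so its orthogonal projector has a diagonal entry of at least $1/2$. The corresponding column $v$ lies in the subspace and satisfies $|v|_2\le1$ and $|v|_\infty\ge1/2$.

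Put $\varphi=\sqrt K\sum_kv_k\chi_k$. Then
$$\int|\varphi|\le1,\qquad \sup|\varphi|\le\sqrt K,\qquad \sup|\Phi|\ge\frac1{4\sqrt K}.$$
Use two types. The first has probability $f=1/(2\sqrt K)$ and density $q_1=|\varphi|+1-\int|\varphi|\le2\sqrt K$. The second has density $q_2=(1-fq_1)/(1-f)\ge0$. Proposition 5 gives an error of order $\min(K^{-1},aK^{-3/4})$.

For the claim with bounded densities, use a single type with $q\equiv1$ and $\varphi=\sum_kv_k\chi_k$. Then $f=1$ and $\sup|\Phi|\ge1/(4K)$. ∎

#### A.5.2 General Procedures

A random target is rarely orthogonal to a given $\varphi$, and its reply would expose the signs $\sigma_j$. We therefore hide a vector at each covariate value.

*Proof of Theorem 4, general case.*

*Step 1: the prior.* Put $K=2M$, $\Lambda=\log n$, and $\tau=a/(200\sqrt K)$. Let $X\in\{1,\dots,J\}$, where $J$ will be taken large after $n$ is fixed. Independently draw $w\sim\mathcal N(0,\tau^2I_K)$ and a table of vectors $\xi_x\sim\mathcal N(0,I_K)$, $x\le J$. Write $\bar\xi=\xi\,1\{|\xi|_\infty\le\Lambda\}$. Give $Y^{(1)}|X=x$ the density
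$$1+\Lambda^{-1}\sum_k\bar\xi_{xk}\chi_k\in[0,2].$$

Let $t(\cdot)$ denote clipping to $[-1,1]$, and set
$$\lambda_x=\frac{e^{t(w'\xi_x)}}{J^{-1}\sum_{x'}e^{t(w'\xi_{x'})}},\qquad \mathbb P(X=x|Z=1)=\frac1J,\qquad \mathbb P(X=x|Z=0)=\frac{\lambda_x}J .$$
Then $\lambda_x\in[e^{-2},e^2]$ and $\pi_0(x)=1/(1+\lambda_x)\in[0.1,0.9]$. Assumptions 1 and 2 hold. Moreover,
$$\|\hat\alpha-\alpha_0\|^2=\frac1{2J}\sum_x(\lambda_x-1)^2(1+\lambda_x^{-1})\le\frac{e^4(1+e^2)}{2J}\sum_x(w'\xi_x)^2 .$$
By the law of large numbers, the right side is at most $(20|w|_2)^2$ with probability tending to one as $J\to\infty$. The event $\mathcal E=\{|w|_2\le a/20\}$ has probability at least $0.99$ by Markov's inequality. On the intersection of these events, Assumption 3 holds.

*Step 2: the parameter encodes $w$.* Let $\nu_w$ be the law with density proportional to $e^{t(w'\xi)}$ relative to $\mathcal N(0,I)$. On $\mathcal E$, the events $|w'\xi|>1$ and $|\xi|_\infty>\Lambda$ have probability smaller than any power of $1/n$, under both $\mathcal N(0,I)$ and $\mathcal N(w,I)$.

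Off the first event, the densities of $\nu_w$ and $\mathcal N(w,I)$ are proportional. So these laws are within $O(n^{-10})$ in total variation, and $|\mathbb E_{\nu_w}\bar\xi-w|_\infty=O(n^{-10})=o(\tau)$. Under $\mathcal N(0,I)$, the mean of $\bar\xi$ is zero.

Let $c_k$ be the midpoint of window $k$. For $J$ large, except with probability $o(1)$, on $\mathcal E$ we have, uniformly in $k$,
$$\delta_0^{c_k}=c_k+\frac{1}{2K\Lambda}\cdot\frac1J\sum_x\frac{1+\lambda_x}{2}\,\bar\xi_{xk}=c_k+\frac{w_k+o(\tau)}{4K\Lambda}.\tag{4}$$
Define $\hat w_k=4K\Lambda(\hat\delta^{c_k}-c_k)$.

*Step 3: an ideal experiment.* Draw $w$ and the $Z_i$, and give the $n$ units distinct, uniformly chosen labels $X_i$. Draw $\xi_{X_i}$ from $\nu_w$ when $Z_i=0$, and draw all other table entries from $\mathcal N(0,I)$. Draw outcomes as before.

On the event of distinct labels, the ratio of the actual joint density of $w$, the table, and the sample to the ideal one is
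$$\frac{J(J-1)\cdots(J-n+1)}{J^n}\left(\frac{\mathbb E_\xi e^{t(w'\xi)}}{J^{-1}\sum_xe^{t(w'\xi_x)}}\right)^{n_0},$$
where $n_0$ counts the units with $Z_i=0$. The ratio tends to one in probability as $J\to\infty$, so the total variation distance tends to zero.

For these $n_0$ units, replace $\nu_w$ by $\mathcal N(w,I)$, and replace $\bar\xi$ by $\xi$ in the replies. By Step 2, on $\mathcal E$ this changes the run with probability $o(1)$.

*Step 4: what the regressions reveal.* In the ideal experiment, give the analyst the sample and the entire table except the entries of these $n_0$ units. Conditionally on this information, the matrix $\Gamma$ with columns
$$w/\tau\quad\text{and}\quad \xi_{X_i}-w\ \ (Z_i=0)$$
is a standard Gaussian $K\times(1+n_0)$ matrix.

The reply to a target $g$ is known at $z=0$. At $z=1$ it depends on a hidden entry only through $u'\xi_{X_i}$, where $u_k=\int g(1,y)\chi_k(y)\,dy$. The reply is therefore determined by $u'\Gamma$, which we also reveal.

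We may take the successive vectors $u$ to be orthonormal. Each is a function of past observations and independent randomness. By Gaussian orthogonality and induction, after $M$ queries the conditional law of $Q\Gamma$ is that of $Q$ times a fresh standard Gaussian matrix. Here $Q$ projects onto the orthogonal complement of the queried vectors.

Since $\operatorname{tr}Q\ge K/2$, some $w_k$ is conditionally Gaussian with variance at least $\tau^2/2$. Hence
$$\mathbb P\big(|\hat w-w|_\infty\le\tau/10\big)\le\frac{0.2}{\sqrt\pi}<0.12 .$$

Return to the actual experiment and use (4). For large $n$ and $J$, with probability at least $0.85$ over the prior and the sample, Assumptions 1–3 hold and
$$\sup_y|\hat\delta^y-\delta_0^y|\ge\frac{\tau}{80K\Lambda}\ge\frac{c\,a}{M^{3/2}\log n}.$$
Some realization of $w$ and the table therefore satisfies the assumptions and has this error with probability at least $1/4$. ∎

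### A.6 Main Theorem

*Proof of Theorem 1.* Theorem 3 and Proposition 4 give efficient procedures with budget $O(M^*L^3)$, which is eventually at most $M^*\log^4n$. If $M\le M^*/\log n$, then $r_M\ge\sqrt{(\log n)/n}$ in each case of Theorem 4. This rules out the rate $n^{-1/2}$. ∎
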